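# A Sharp Threshold for Spurious Stable Points in Incoherent Overcomplete Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

***Abstract*—We analyze the nonlinear program proposed by Li, Prater, Shen and Tang for computing the nuclear norm of an $n\times n\times n$ tensor. Call a feasible point *stable* if it satisfies the second-order optimality conditions even after each of its rank-one terms is duplicated. Suppose that $n$ is large, the weights are comparable, and the factors obey incoherence and Gram isometry conditions. If the squared spectral norms of the factor matrices are at most a constant $\rho<2$, we prove that the true decomposition is the only stable point, however many terms the program uses. The same conclusion holds with high probability for up to $5n/3$ random components with comparable weights. In both settings, a descent method whose steps are semidefinite programs converges linearly from every feasible start. The constant $2$ is sharp: at $\rho=2$ we construct tensors with $2n$ unit-weight components and a stable point of cost above $n^{5/4}$.**

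## I. Introduction

A tensor can determine its rank-one components even when they outnumber the dimension. We consider the model

$$T=\sum_{p=1}^r\lambda_p\,u_p\otimes v_p\otimes w_p,\tag{1}$$

with $\lambda_p>0$ and unit vectors $u_p,v_p,w_p\in\mathbb R^n$. It is *overcomplete* when $r>n$. Li, Prater, Shen and Tang [1], [2] proposed recovering (1) by $\ell_1$ minimization over all rank-one tensors. They rewrote this convex problem as a nonconvex program in the factors, observed that the program succeeds from random starts, and left its analysis open. The question we study is: when can this program get stuck, if it is allowed to split its terms freely?

Existing landscape results mostly concern the search for one component at a time. For fourth-order tensors, spurious local optima are absent for orthogonal factors [3] and for $O(\sqrt n)$ incoherent factors [4]. The closest result to ours, due to Qu et al. [5], treats a single-vector fourth-order objective for incoherent tight frames with $r<3n$. At larger ranks, the guarantees in [6], [7] apply to a superlevel set. The program of [1] couples arbitrarily many terms, and each term sees an unknown Lagrange multiplier in place of $T$. Haeffele and Vidal [8] showed that, in regularized factorizations of this kind, a local minimizer with a zero term is global. However, the Hessian vanishes at a zero term, and deciding whether that term can grow requires a tensor spectral norm.

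We give a global result that uses only second-order information at the nonzero terms, and we show that its constant is optimal. Duplicating a unit to expose negative curvature is an idea from neural network optimization [9], [10]. Our result concerns the landscape and does not enlarge the range of ranks tractable in polynomial time. For random factors, Kivva and Potechin [11] reach $n^{3/2}/\operatorname{polylog}(n)$ with a sum-of-squares relaxation.

Section II defines the programs and stability. Section III states and proves the main theorem. Section IV gives the descent method, Section V constructs the examples showing sharpness, and Section VI concludes.

## II. Model and Problem Setup

Let $\mathbb K=(\mathbb S^{n-1})^3$. A *decomposition* of $T$ is a finitely supported nonnegative measure $\mu$ on $\mathbb K$ with

$$T=\int x\otimes y\otimes z\,d\mu.\tag{2}$$

Its support points are its *atoms*, and its *cost* is $A=\mu(\mathbb K)$. The least cost is the nuclear norm $\|T\|_*$. Put $A^\star=\sum_p\lambda_p$. We call $\mu$ *true* if it gives (1) after equal rank-one tensors are merged.

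The nonlinear program of [1], with $\tilde r$ terms, is

$$\text{minimize }\ \frac13\sum_{j=1}^{\tilde r}\big(\|X_j\|^3+\|Y_j\|^3+\|Z_j\|^3\big)\quad\text{subject to }\ T=\sum_{j=1}^{\tilde r}X_j\otimes Y_j\otimes Z_j.\tag{3}$$

Normalizing the nonzero terms of a feasible point gives a decomposition. Its cost equals the objective when the point is *balanced*, meaning $\|X_j\|=\|Y_j\|=\|Z_j\|$ for all $j$. Local minimizers and Karush–Kuhn–Tucker (KKT) points are balanced.

We identify a tensor $Q$ with its trilinear form. At an atom $(x,y,z)$, write

$$H(f,g,h)=Q(x,g,h)+Q(f,y,h)+Q(f,g,z).$$

A triple $(\xi,\eta,\zeta)$ is *tangent* if $\xi\perp x$, $\eta\perp y$ and $\zeta\perp z$.

**Definition.** A decomposition is *stable* if there is a tensor $Q$ such that, at every atom,

$$Q(\cdot,y,z)=x,\qquad Q(x,\cdot,z)=y,\qquad Q(x,y,\cdot)=z,\tag{4}$$

$$2H(\xi,\eta,\zeta)\le\|\xi\|^2+\|\eta\|^2+\|\zeta\|^2\quad\text{for all tangent triples.}\tag{5}$$

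These are the second-order KKT conditions of (3) at a point where every nonzero term occurs twice. Indeed, (4) is stationarity of the Lagrangian. Opposite perturbations of two copies preserve the constraint to first order, and curvature along them gives (5). Conversely, (4) and (5) make the Lagrangian Hessian positive semidefinite.

Stability also follows from local optimality, without any constraint qualification.

*Lemma 1:* Suppose that a local minimizer of (3) remains a local minimizer whenever its nonzero terms are split into equal balanced copies, with $\tilde r$ increased accordingly. Then its decomposition is stable.

*Proof:* At each atom, consider three kinds of perturbation, with $(\xi,\eta,\zeta)$ tangent:

- $\sigma\,x\otimes y\otimes z$ for $\sigma\in\mathbb R$, with rate $\sigma$;
- $\xi\otimes y\otimes z$ and its analogs in the other modes, with rate $0$;
- $x\otimes\eta\otimes\zeta+\xi\otimes y\otimes\zeta+\xi\otimes\eta\otimes z$, with rate $(\|\xi\|^2+\|\eta\|^2+\|\zeta\|^2)/2$.

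For small $\tau>0$, we can add exactly $\tau$ times any of these by slightly changing one or two copies of the atom. The cost changes by $\tau\cdot\text{rate}+O(\tau^2)$. For the third kind, move two copies in opposite directions by $O(\sqrt\tau)$. Hence every finite list of perturbations with sum zero has nonnegative total rate.

The finite sums form a linear space, because the negative of a perturbation of the third kind is a sum of three such perturbations. The infimum of the total rate is therefore a finite sublinear function on this space. By the Hahn–Banach theorem it dominates a linear functional $Q$, which satisfies (4) and (5). ∎

## III. Main Theorem

Let $U,V,W$ be the $n\times r$ factor matrices of (1). A heuristic suggests the right condition. Suppose that all atoms are nearly orthogonal to all true factors. Test (5) with $(\langle x,u_p\rangle u_p,\langle y,v_p\rangle v_p,\langle z,w_p\rangle w_p)$, sum over $p$, and integrate. By (2), the left side is about $6\langle Q,T\rangle=6A$. The right side is at most $(\|U\|^2+\|V\|^2+\|W\|^2)A$. So such a decomposition should be unstable when the squared norms are below $2$.

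Fix $\rho\in[1,2)$ and let $L\ge2$. Each assumption is imposed on all three modes, or all three pairs of modes.

**Assumption I.** $|\langle u_p,u_q\rangle|\le L/\sqrt n$ for $p\ne q$, and $1\le\lambda_p\le L$.

**Assumption II.** $\|U\|^2\le\rho$.

**Assumption III.** The Hadamard product $\Gamma=(U^\top U)\odot(V^\top V)$ satisfies $\|\Gamma-I\|\le L/\sqrt n$.

Apart from the bound on the weights and the constant in Assumption II, these are of the same form as the assumptions in [1]. For tight frames $\|U\|^2=r/n$, so Assumption II allows $r\le\rho n$. To cover random factors, we use the following weakening.

**Assumption II′.**

- (a) $\|U\|\le L$.
- (b) Every submatrix of at most $n/L$ columns of $U$ has squared norm at most $\rho$.
- (c) There is a matrix $\tilde U=[\tilde u_1\cdots\tilde u_r]$ with $\|\tilde U\|^2\le\rho$, $\langle\tilde u_p,u_p\rangle=1$, and $|\langle\tilde u_p,u_q\rangle|\le L/\sqrt n$ for $p\ne q$.

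Assumptions I and II imply II′, with $\tilde U=U$.

*Theorem 1:* There is an absolute constant $c_0>0$ with the following property. Let $\rho<2$, $n\ge n_0(\rho)$ and $L\le n^{c_0}$. Under Assumptions I, II (or II′) and III, every stable decomposition of $T$ is true.

There is no restriction on the number of atoms or on their cost. A decomposition of least cost is stable by Lemma 1, so in particular $\|T\|_*=A^\star$. Section V shows that the theorem fails at $\rho=2$.

*Corollary 1:* Let the factors be independent and uniform on the sphere, with $r\le5n/3$ and $1\le\lambda_p\le\operatorname{polylog}(n)$. With probability tending to one, the hypotheses of Theorem 1 hold with $\rho=1.99$, and every stable decomposition is true.

This range exceeds the bound $3n/2-1$ in Kruskal's uniqueness theorem.

We prove a quantitative statement that will also give the convergence rate. Set $\gamma=2-\rho$ and $\delta=\gamma/20$. Call $Q$ *admissible* for $\mu$ if, at every atom,

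$$\|Q(x,\cdot,\cdot)\|,\ \|Q(\cdot,y,\cdot)\|,\ \|Q(\cdot,\cdot,z)\|\le1,\tag{6}$$

$$Q(x,y,z)+\delta H(\xi,\eta,\zeta)\le(1+\delta/3)^{3/2}\tag{7}$$

for all tangent triples with $\|\xi\|^2+\|\eta\|^2+\|\zeta\|^2=1$. Define the slack, the gap, and the distance to the true terms by

$$s=1-Q(x,y,z)\in[0,2],\qquad G=\int s\,d\mu=A-\langle Q,T\rangle,$$

$$\Delta(\mu)=\int\min_p\|x\otimes y\otimes z-u_p\otimes v_p\otimes w_p\|_F^2\,d\mu.$$

*Proposition 1:* Under the hypotheses of Theorem 1, every decomposition and every admissible $Q$ satisfy

$$\max\{A-A^\star,\ \Delta(\mu)\}\le\sqrt n\,G.\tag{8}$$

*Proof of Theorem 1:* Let $Q$ satisfy (4) and (5). By (4), the matrix $Q(x,\cdot,\cdot)$ is $yz^\top$ plus a block on $y^\perp\times z^\perp$. By (5) with $\xi=0$, that block has norm at most one. This gives (6). Condition (7) holds because $1+\delta/2\le(1+\delta/3)^{3/2}$. Since $G=0$, we get $\Delta(\mu)=0$. The terms of (1) are linearly independent by Assumption III, so their weights are also correct. ∎

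Below, $X\lesssim Y$ means $X\le L^CY$ for an absolute constant $C$, and $C_\rho$ denotes a constant depending only on $\rho$. We take $L$ to be at most a sufficiently small power of $n$, so that each factor $L^Cn^{-a}$ with $a>0$ that occurs tends to zero. Note that $r\le n\|U\|^2\lesssim n$. Objects defined for one mode have analogs in the other two.

### A. Two Basic Estimates

*Lemma 2:* Let $Q$ be admissible. At an atom, let $f,g,h$ be arbitrary vectors, and put $f_0=\langle f,x\rangle$, $g_0=\langle g,y\rangle$, $h_0=\langle h,z\rangle$ and $N=\|f\|^2+\|g\|^2+\|h\|^2$. Then

$$\begin{aligned}2H(f,g,h)\le{}&(1+\delta)N+(1-\delta)(f_0^2+g_0^2+h_0^2)+20sN/\delta\\&-(f_0-g_0)^2-(f_0-h_0)^2-(g_0-h_0)^2.\end{aligned}$$

*Proof:* By (6),

$$\|Q(x,y,\cdot)-z\|^2\le2s.\tag{9}$$

Write $f=f_0x+f'$, and similarly for $g$ and $h$, and expand $2H$. By (7), the tangent part is at most

$$(1+\delta/12+2s/\delta)(\|f'\|^2+\|g'\|^2+\|h'\|^2).$$

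There are six cross terms. By (9), each obeys a bound of the form

$$2g_0Q(x,y,h')\le\delta\|h'\|^2/4+8sg_0^2/\delta.$$

The remaining part is $2(1-s)(f_0g_0+f_0h_0+g_0h_0)$. Add these bounds and use $2f_0g_0=f_0^2+g_0^2-(f_0-g_0)^2$. ∎

Next define the bilinear map $M(x,y)=\Gamma^{-1}(U^\top x\odot V^\top y)\in\mathbb R^r$. It sends $(u_q,v_q)$ to the coordinate vector $\mathbf 1_q$, so (2) gives

$$\lambda_pw_p=\int M_p(x,y)\,z\,d\mu.\tag{10}$$

Since $\|\Gamma^{-1}-I\|\lesssim n^{-1/2}$ and $r\lesssim n$, we have $\|M(x,y)\|_1\lesssim1$ for unit $x,y$. Put

$$\kappa_p=\|Q(u_p,\cdot,\cdot)\|+\|Q(\cdot,v_p,\cdot)\|+\|Q(\cdot,\cdot,w_p)\|.$$

Then (6) and (10) yield

$$\kappa_p\le\sum_{\rm modes}\int|M_p|\,d\mu,\qquad\sum_p\kappa_p\lesssim A.\tag{11}$$

### B. Bounding the Cost

*Lemma 3:* Under the hypotheses of Theorem 1, $A\le C_\rho(A^\star+G)$ for every admissible $Q$.

*Proof:* We remove from $u_p$ the directions on which the relevant atoms concentrate. This changes $Q$ only by a bounded amount, because those directions are short combinations of atoms.

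Put $\alpha_p=\int\langle x,\tilde u_p\rangle^2d\mu$ and $\Pi_p=\int\langle x,\tilde u_p\rangle^2xx^\top d\mu$. Let $f_p$ be the projection of $u_p$ onto the eigenspaces of $\Pi_p$ with eigenvalue at most $\delta\alpha_p$. Then $\|f_p\|\le1$ and $f_p^\top\Pi_pf_p\le\delta\alpha_p$.

If $f_p\ne u_p$, then $u_p-f_p=\Pi_pt$ for a vector $t$ with $\|t\|\le1/(\delta\alpha_p)$. Thus $u_p-f_p$ is a combination of first factors of atoms, with total absolute weight at most $1/\delta$. By (6),

$$\|Q(u_p-f_p,\cdot,\cdot)\|\le1/\delta.\tag{12}$$

Define $g_p$ and $h_p$ in the same way. Apply Lemma 2 to $(\langle x,\tilde u_p\rangle f_p,\langle y,\tilde v_p\rangle g_p,\langle z,\tilde w_p\rangle h_p)$, sum over $p$, and integrate. Since $\sum_p\alpha_p\le\rho A$,

$$2\sum_{\rm modes}\sum_pQ\big(f_p,g_p,T(\tilde u_p,\tilde v_p,\cdot)\big)\le3\rho(1+2\delta)A+120G/\delta.\tag{13}$$

The vector

$$T(\tilde u_p,\tilde v_p,\cdot)-\lambda_pw_p=\sum_{q\ne p}\lambda_q\langle\tilde u_p,u_q\rangle\langle\tilde v_p,v_q\rangle w_q$$

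has norm $\lesssim n^{-1/2}$. In particular, $\|T(\tilde u_p,\tilde v_p,\cdot)\|\le2\lambda_p$. By (12), each summand in (13) is therefore at least

$$\lambda_pQ(u_p,v_p,w_p)-4\lambda_p/\delta-L^Cn^{-1/2}\kappa_p.$$

By (11), the left side of (13) is at least $6(A-G)-24A^\star/\delta-\gamma A$ for large $n$. The lemma follows because $3\rho(1+2\delta)\le6-2\gamma$. ∎

### C. Exactness at Bounded Cost

*Proposition 2:* There is an absolute $c_1>0$ such that the following holds for $n\ge n_0(\rho)$ and $L\le n^{c_1}$. Under Assumptions I, II′(a), II′(b) and III, inequality (8) holds whenever $Q$ is admissible and $A\le Ln$.

*Proof:* Both $A-A^\star$ and $\Delta(\mu)$ are at most $4A$, so we may assume $G\le n^{2/3}$. The argument has five steps.

**1) Second moments.** We claim that

$$\Big\|\int zz^\top d\mu\Big\|\lesssim n^{2/3}.\tag{14}$$

Let $e$ be a unit top eigenvector, with eigenvalue $\sigma$. By (2) and (9),

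$$\sigma e=\int\langle z,e\rangle z\,d\mu=\sum_p\lambda_p\langle w_p,e\rangle Q(u_p,v_p,\cdot)+e',\qquad\|e'\|\le\sqrt{2\sigma G}.$$

By (6), the inner product of the sum with the third factor $z$ of any atom has modulus $\lesssim\sqrt n$. Pair the identity with $z$ and take $L^2(\mu)$ norms. This gives $\sigma^{3/2}\lesssim\sqrt{nA}+\sigma\sqrt G$, which implies (14).

**2) The main inequality.** At an atom, choose an index $q(x)$ maximizing $|\langle x,u_q\rangle|$, and write $x=x_0u_{q(x)}+\xi$ with $\xi\perp u_{q(x)}$. Let $\hat\xi$ retain the $\lfloor n/L\rfloor$ entries of $U^\top\xi$ of largest modulus (all entries, if there are fewer), with zeros elsewhere. Put $a=x_0\mathbf 1_{q(x)}+\hat\xi$. By II′(b) and incoherence,

$$\|\hat\xi\|^2\le\rho\|\xi\|^2,\qquad\|U^\top\xi-\hat\xi\|_\infty\lesssim\frac{\|\xi\|}{\sqrt n},\qquad\|U^\top x-a\|_\infty\lesssim\frac1{\sqrt n}.\tag{15}$$

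Define $(y_0,\eta,\hat\eta,b)$ and $(z_0,\zeta,\hat\zeta,c)$ likewise.

The *cell* $C_q$ consists of the atoms whose three indices all equal $q$. The other atoms are *mixed*. Put

$$D^2=\begin{cases}\|\xi\|^2+\|\eta\|^2+\|\zeta\|^2+s&\text{on a cell},\\1+s&\text{on mixed atoms},\end{cases}\qquad J=\int D^2d\mu.$$

Our goal is to show $J\le C_\rho G$.

Write $x_p=\langle x,u_p\rangle$. The Gram matrix of the vectors $x_pu_p$ has diagonal entries at most $x_0^2$. Its off-diagonal part has norm at most $(L/\sqrt n)\sum_px_p^2\le L^3/\sqrt n$. Hence $\sum_p\hat\xi_p^2x_p^2\le(x_0^2+L^3/\sqrt n)\|\xi\|^2$. Using $x_0^2+\|\xi\|^2=1$, we obtain

$$\begin{aligned}\sum_pa_p^2\big[1+\delta+(1-\delta)x_p^2\big]&\le x_0^2+x_0^4+\big(\rho+x_0^2+3\delta+L^3/\sqrt n\big)\|\xi\|^2\\&\le2-\tfrac\gamma2\|\xi\|^2.\end{aligned}\tag{16}$$

Apply Lemma 2 to $(a_pu_p,b_pv_p,c_pw_p)$ and sum over $p$. At every atom this gives

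$$2\sum_pH(a_pu_p,b_pv_p,c_pw_p)\le6-\tfrac\gamma{16}D^2+C_\rho s.\tag{17}$$

Indeed, (16) proves this on cells, and on mixed atoms where one of $\|\xi\|,\|\eta\|,\|\zeta\|$ is at least $1/2$. For any other mixed atom, suppose without loss of generality that $p=q(x)\ne q(y)$. For this $p$ we have $f_0=x_0^2\ge3/4$ and $|g_0|\le\|\eta\|\le1/2$. The term $(f_0-g_0)^2$ in Lemma 2 then saves $1/16$.

Define

$$R=M(x,y)-a\odot b,\qquad\varepsilon_p=\int R_pz\,d\mu,\qquad\theta_p=Q(u_p,v_p,\cdot).$$

By (10),

$$\langle Q,T\rangle=\int\sum_pa_pb_pQ(u_p,v_p,z)\,d\mu+\sum_p\langle\theta_p,\varepsilon_p\rangle.$$

Sum this identity over the modes and use (17) and $\langle Q,T\rangle=A-G$:

$$\tfrac\gamma{16}J\le C_\rho G+2\sum_{\rm modes}\sum_p\langle\theta_p,\varepsilon_p\rangle.\tag{18}$$

We will show that the last sum is $\lesssim n^{-1/18}J$.

**3) The error vectors.** On $C_q$ we have $R=R^{(1)}+R^{(2)}$, where

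$$R^{(1)}=y_0M(\xi,v_q)+x_0M(u_q,\eta),\qquad R^{(2)}=M(\xi,\eta)-\hat\xi\odot\hat\eta.$$

On mixed atoms, put $R^{(1)}=0$ and $R^{(2)}=R$. Incoherence gives $\|M(\xi,v_q)\|\lesssim\|\xi\|/\sqrt n$ for every $\xi\perp u_q$. Together with (15) and Assumption III, this yields

$$\|R^{(1)}\|\lesssim D/\sqrt n,\qquad\|R^{(2)}\|\lesssim D^2/\sqrt n.\tag{19}$$

Let $E$ be the matrix with rows $\varepsilon_p^\top$. By the Cauchy–Schwarz inequality and (14),

$$\|E\|_F^2\lesssim n^{2/3}\int\|R\|^2d\mu\lesssim n^{-1/3}J.\tag{20}$$

We also need a bound on $E$ that is linear in $J$. Define

$$\beta_p=\int_{C_p}x_0y_0z_0\,d\mu,\qquad\bar\zeta_p=\int_{C_p}x_0y_0\zeta\,d\mu,$$

with $\bar\xi_p$ and $\bar\eta_p$ defined analogously, and

$$J_p=\int_{C_p}D^2d\mu+\int_{\mathbb K\setminus C_p}(a_p^2+b_p^2+c_p^2)\,d\mu.$$

Then $\sum_pJ_p\le6J$. Identity (10) becomes

$$(\lambda_p-\beta_p)w_p-\bar\zeta_p=\int_{\mathbb K\setminus C_p}a_pb_pz\,d\mu+\varepsilon_p.$$

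Since $\bar\zeta_p\perp w_p$,

$$\max\{|\lambda_p-\beta_p|,\ \|\bar\zeta_p\|\}\le J_p+\|\varepsilon_p\|.\tag{21}$$

On the other hand,

$$E=\sum_q\big[M(\bar\xi_q,v_q)+M(u_q,\bar\eta_q)\big]w_q^\top+\int\big(R^{(1)}\zeta^\top+R^{(2)}z^\top\big)d\mu.\tag{22}$$

By (19), the integral has matrix nuclear norm $\lesssim J/\sqrt n$.

Let $F$ be the largest value of $\|E\|_F$ over the three modes. From (21), (22) and $\|W\|\le L$ we get $F\lesssim(J+F)/\sqrt n$, and hence $F\lesssim J/\sqrt n$. As $r\lesssim n$, it follows in every mode that

$$\sum_p\big(\|\varepsilon_p\|+|\lambda_p-\beta_p|+\|\bar\zeta_p\|\big)\lesssim J.\tag{23}$$

Substituting this into (22) gives $\|E\|_*\lesssim J/\sqrt n$. Therefore

$$\Big|\sum_p\langle w_p,\varepsilon_p\rangle\Big|=|\operatorname{tr}(EW)|\lesssim J/\sqrt n.\tag{24}$$

**4) No cancellation within a cell.** We claim that $x_0y_0z_0$ has the same sign on all atoms of $C_p$ with $D\le1/10$.

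Otherwise, after flipping pairs of signs, there are two such atoms $(x,y,z)$ and $(x',y',z')$ with $\|x-x'\|,\|y-y'\|,\|z+z'\|\le0.3$. Consider the identity

$$Q(x,y,z)+Q(x',y',z')=Q(x,y-y',z)+Q(x,y',z+z')+Q(x'-x,y',z').$$

Its left side is at least $1.98$, while its right side is at most $0.9$ by (6). This proves the claim.

The other atoms of $C_p$ have total mass at most $100J_p$, and $|x_0y_0z_0|\ge1-D^2$ throughout $C_p$. Hence

$$\mu(C_p)\le|\beta_p|+201J_p.\tag{25}$$

The mixed atoms have mass at most $J$. So (23) and (25) give

$$A-A^\star\lesssim J,\qquad\Delta(\mu)\le4\Big(A-\sum_p\beta_p\Big)\lesssim J.\tag{26}$$

**5) Replacing $w_p$ by $\theta_p$.** Put $N_p=\sum_{\rm modes}\int|R_p|\,d\mu$. By (11), (21) and (25),

$$\kappa_p\le3\mu(C_p)+J_p+N_p\lesssim1+J_p+N_p.$$

Let $S=\{p:\kappa_p>n^{1/9}\}$. By (19) and $A\lesssim n$,

$$\sum_{p\in S}N_p\lesssim\sqrt{|S|/n}\int D\,d\mu\lesssim\sqrt{|S|J}.$$

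Thus $n^{1/9}|S|\lesssim|S|+J$, and so $|S|\lesssim n^{-1/9}J$. By (6), $|\langle\theta_p-w_p,z\rangle|\le2$ at every atom. Consequently,

$$\sum_{p\in S}|\langle\theta_p-w_p,\varepsilon_p\rangle|\le2\sum_{p\in S}N_p\lesssim n^{-1/18}J.\tag{27}$$

For $p\notin S$, we claim that

$$\|\theta_p-w_p\|^2\lesssim n^{2/9}(J_p+\|\varepsilon_p\|^2).\tag{28}$$

If $\beta_p<1/2$, then $J_p+\|\varepsilon_p\|>1/2$ by (21), and (28) follows from $\|\theta_p\|\le\kappa_p$.

If $\beta_p\ge1/2$, the atoms of $C_p$ with $x_0y_0z_0>0$ have mass at least $1/2$, so one of them has $D^2\le2J_p$. Flip signs so that $x_0,y_0,z_0>0$. Each factor of this atom is then within $\sqrt2D$ of the corresponding true factor. By (6) and (9), the vector

$$\theta_p-w_p=Q(u_p-x,v_p,\cdot)+Q(x,v_p-y,\cdot)+\big(Q(x,y,\cdot)-z\big)+(z-w_p)$$

has norm at most $\sqrt2(\kappa_p+3)D$. This proves (28).

By (20), (28) and the Cauchy–Schwarz inequality,

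$$\sum_{p\notin S}|\langle\theta_p-w_p,\varepsilon_p\rangle|\lesssim(n^{2/9}J)^{1/2}(n^{-1/3}J)^{1/2}=n^{-1/18}J.\tag{29}$$

Inserting (24), (27) and (29) into (18) gives $J\le C_\rho G$ for large $n$. Now (26) gives (8). ∎

*Proof of Proposition 1:* If $G\ge A^\star$, Lemma 3 gives $A\le2C_\rho G$, and (8) is immediate. Otherwise $A\le2C_\rho A^\star\le2C_\rho L^3n$. The assumptions only weaken as $L$ grows, so Proposition 2 applies with $2C_\rho L^3$ in place of $L$, provided $c_0\le c_1/4$. ∎

### D. Random Factors

*Proof of Corollary 1:* The assumptions pass to subfamilies, so take $r=\lfloor5n/3\rfloor$. With $L=\operatorname{polylog}(n)$, Assumptions I, II′(a) and III hold with high probability; see [2, Remark 4] and [12].

Write $u_p=\omega_p/\|\omega_p\|$, where $\Omega=[\omega_1\cdots\omega_r]$ has independent $\mathcal N(0,1/n)$ entries. All column norms are $1+o(1)$. A given $k$-column submatrix has norm above $1+\sqrt{k/n}+t$ with probability at most $e^{-nt^2/2}$. For $L\ge\log^2n$, a union bound proves II′(b).

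For II′(c), take the polar decomposition $\Omega=OP$, where $P=(\Omega^\top\Omega)^{1/2}$ and $O=[o_1\cdots o_r]$ has orthonormal rows. Set $\tilde u_p=\|\omega_p\|o_p/P_{pp}$. Then

$$\langle\tilde u_p,u_q\rangle=\frac{\|\omega_p\|P_{pq}}{\|\omega_q\|P_{pp}}.$$

The law of $P$ is invariant under orthogonal conjugation, and $\|P\|=O(1)$ with high probability. Concentration on the sphere and polarization show that all entries of $P-(\operatorname{tr}P/r)I$ are $O(\sqrt{\log n/n})$.

By the Marchenko–Pastur theorem [13], $\operatorname{tr}P/r\to\sqrt{3/5}\,m(3/5)$, where $m(y)$ is the moment of order $1/2$ of the Marchenko–Pastur law with mean one and ratio $y$:

$$m(y)={}_2F_1(-\tfrac12,\tfrac12;2;y)=1-\frac y8-\frac{y^2}{64}-\cdots.$$

All nonconstant coefficients are negative, and $m(1)=8/(3\pi)$. Hence

$$m(3/5)\ge1-\frac3{40}-\Big(\frac78-\frac8{3\pi}\Big)\frac9{25}>0.9155.$$

It follows that $\|\tilde U\|^2\le(5/3+o(1))/0.9155^2<1.99$. ∎

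## IV. Computational Method

Given a decomposition $\mu$, allow two kinds of *moves* at each atom $(x,y,z)$:

1) any unit rank-one tensor whose first factor is $x$, or whose second is $y$, or whose third is $z$, at price $1$;

2) the average of the two tensors $(x\pm\sqrt\delta\,\xi)\otimes(y\pm\sqrt\delta\,\eta)\otimes(z\pm\sqrt\delta\,\zeta)$, with a common sign and a tangent triple satisfying $\|\xi\|^2+\|\eta\|^2+\|\zeta\|^2=1$, at price $(1+\delta/3)^{3/2}$.

A *splitting step* writes $T$ as a nonnegative combination of moves of least total price. By the arithmetic–geometric mean inequality, the resulting decomposition has cost $A^+$ at most that price.

The step is a semidefinite program. Moves of the first kind contribute three matrix nuclear norms per atom. A move of the second kind equals

$$x\otimes y\otimes z+\delta\,(x\otimes\eta\otimes\zeta+\xi\otimes y\otimes\zeta+\xi\otimes\eta\otimes z),$$

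so nonnegative combinations of these are parametrized linearly by one positive semidefinite matrix of order $3n-3$ per atom. After each step, Carathéodory reduction leaves at most $n^3$ atoms without raising the cost. The programs therefore stay of polynomial size.

*Theorem 2:* Under the hypotheses of Theorem 1, an exactly solved splitting step from any decomposition $\mu$ satisfies

$$A^+-A^\star\le(1-n^{-1/2})(A-A^\star).$$

Moreover, $\Delta(\mu)\le\sqrt n\,(A-A^\star)$.

*Proof:* Moves of the first kind are closed under negation, and their span contains all moves of the second kind. The least price is thus a finite sublinear function on this span, and it is attained by compactness. By the Hahn–Banach theorem, there is a $Q$ whose value on each move is at most its price, and for which $\langle Q,T\rangle$ is the optimal price. These inequalities are exactly (6) and (7). Therefore $A^\star\le A^+\le A-G$, and both claims follow from (8). ∎

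The entrywise decomposition of $T$ costs at most $n^{3/2}A^\star$. Starting there, $O(\sqrt n\log(n/\epsilon))$ steps give $\Delta(\mu)\le\epsilon$, without knowledge of $r$.

## V. Examples Showing Sharpness

Orthonormal bases of $\mathbb R^n$ are *mutually unbiased* if inner products between vectors of different bases have modulus $n^{-1/2}$. We use the classical construction of such bases from quadratic forms; compare [14].

*Theorem 3:* Let $n=16^m$ with $m\ge3$, and let $K\in\{2,5\}$. There is a tensor (1) with $r=Kn$ and $\lambda_p=1$ such that:

1) each of $U,V,W$ is a union of $K$ mutually unbiased bases, so its squared norm is $K$;

2) Assumptions I and III hold with $L=4$;

3) $T$ has a stable decomposition of cost $n^{5/4}+(K-1)n^{3/4}>A^\star$.

For $K=5$, every balanced point of (3) that represents this decomposition without zero terms is a local minimizer, however finely its terms are split.

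*Proof:* **The tensor.** Let $\mathbb F_4=\{0,1,\omega,\omega^2\}$ and $\chi(t)=(-1)^{\operatorname{tr}t}$, where $\operatorname{tr}t=t+t^2$. Index coordinates by $\mathbb V=\mathbb F_4^{2m}$. Let $\varphi(a)=\sum_{i\le m}a_ia_{i+m}$, with polar form $B$. For $t\in\mathbb F_4$ and $j\in\mathbb V$, define

$$u_{t,j}(a)=n^{-1/2}\chi\big(t\omega\varphi(a)+B(j,a)\big).$$

Define $v_{t,j}$ and $w_{t,j}$ by replacing $\omega$ with $\omega^2$ and $1$, respectively. For $t=\infty$, use the coordinate vectors $\mathbf 1_j,\mathbf 1_{\omega^2j},\mathbf 1_{\omega j}$. Put

$$T_t=\sum_ju_{t,j}\otimes v_{t,j}\otimes w_{t,j},\qquad T=\sum_{t\in\mathcal I}T_t,$$

where $\mathcal I=\{0,1\}$ if $K=2$, and $\mathcal I=\mathbb F_4\cup\{\infty\}$ if $K=5$.

For $\tau\ne0$, completing the square gives

$$\sum_a\chi\big(\tau\varphi(a)+B(j,a)\big)=\sqrt n\,\chi(\varphi(j)/\tau).$$

This proves mutual unbiasedness. Because $1,\omega,\omega^2$ are distinct, each off-diagonal block of $\Gamma$ equals $n^{-1}[\chi(\tau B(j,j'))]_{j,j'}$ for some $\tau\ne0$, up to row and column signs. Each block has norm $n^{-1/2}$, so $\|\Gamma-I\|\le(K-1)/\sqrt n$.

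When $a+b+c=0$, the vector $d=\omega a+\omega^2b$ satisfies $\varphi(d)=\omega\varphi(a)+\omega^2\varphi(b)+\varphi(c)$. Hence

$$T_{abc}=n^{-1/2}\,1[a+b+c=0]\,\psi(d),\qquad\psi(d)=\begin{cases}2\cdot1[\operatorname{tr}\varphi(d)=0],&K=2,\\4\cdot1[\varphi(d)=0]+\sqrt n\,1[d=0],&K=5.\end{cases}$$

**A covering by cosets.** Call a coset $d+\Lambda$ *good* if:

- $\Lambda$ is an $m$-dimensional subspace on which $B$ vanishes;
- $\chi(t\varphi)=1$ on the coset for all finite $t\in\mathcal I$;
- the coset contains $0$ in the case $K=5$.

We claim that $\psi$ is a nonnegative combination of indicators of good cosets. We use Witt's theorem, and the fact that a nondegenerate quadratic form over $\mathbb F_4$ is hyperbolic when its Arf invariant has trace zero [15].

Let $K=2$ and $\operatorname{tr}\varphi(d)=0$. The form $\varphi_d=\varphi+B(d,\cdot)^2$ has polar form $B$ and Arf invariant $\varphi(d)^2$, so it is hyperbolic. Suppose it vanishes on an $m$-dimensional subspace $\Lambda$. For $h\in\Lambda$,

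$$\operatorname{tr}\varphi(d+h)=\operatorname{tr}\big(\varphi(d)+B(d,h)+B(d,h)^2\big)=0,$$

and $\varphi_{d+h}$ also vanishes on $\Lambda$. So $d+\Lambda$ is good. All hyperbolic forms on $\mathbb V$ are equivalent, so these cosets cover every point of the support of $\psi$ equally often.

Let $K=5$, and take all $m$-dimensional subspaces on which $\varphi$ vanishes. By Witt's theorem, they cover the nonzero zeros of $\varphi$ equally often. Since $\varphi$ has $(n+3\sqrt n)/4$ zeros, the origin is covered more often by the factor

$$\frac{(n+3\sqrt n)/4-1}{\sqrt n-1}=\frac{4+\sqrt n}4.$$

This is the ratio prescribed by $\psi$, which proves the claim.

**The decomposition.** Fix a good coset with direction $\Lambda$. For $j\in\mathbb V$ and each pair $(a_0,b_0)$ with $\omega a_0+\omega^2b_0$ in the coset, let

$$x=n^{-1/4}\,1_{a_0+\Lambda}\,\chi(B(j,\cdot)).$$

Define $y$ and $z$ in the same way from $b_0$ and $a_0+b_0$. The sum of $x\otimes y\otimes z$ over $j,a_0,b_0$ is a positive multiple of $1[a+b+c=0]\,1[d\in\text{coset}]$. By the claim, $T$ has a decomposition $\mu$ into such atoms.

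**Stability.** Fix one of these atoms and $t\in\mathcal I$. Since $\varphi$ is additive on $\Lambda$, every coefficient of $x$ in the basis $(u_{t,j})_j$ has modulus $0$ or $n^{-1/4}$. Exactly $\sqrt n$ coefficients are therefore nonzero. The same holds for $y$ and $z$.

Direct summation over the good coset gives $T_t(x,y,z)=n^{-1/4}$. This forces the three coefficient vectors to have a common support $S_t$, with positive products on it. After flipping pairs of signs in the terms of $T_t$, we may assume that all these coefficients are positive. Then

$$T_t(\cdot,y,z)=n^{-1/4}x,\qquad T_t(x,\eta,\zeta)=n^{-1/4}\sum_{j\in S_t}\langle\eta,v_{t,j}\rangle\langle\zeta,w_{t,j}\rangle,$$

and likewise in the other modes. In particular, $Q=n^{1/4}T/K$ satisfies (4).

Let $P_t$ project onto $\operatorname{span}\{u_{t,j}:j\in S_t\}$, a space that contains $x$. For $t\ne t'$, unbiasedness gives $\operatorname{tr}(P_tP_{t'})=1$. Hence the projections $P_t-xx^\top$ have mutually orthogonal ranges, and $\sum_t\|P_t\xi\|^2\le\|\xi\|^2$ for $\xi\perp x$. The same holds in the other modes. Using $ab+ac+bc\le a^2+b^2+c^2$ for real numbers, we conclude that tangent triples satisfy

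$$2H(\xi,\eta,\zeta)\le\frac2K\big(\|\xi\|^2+\|\eta\|^2+\|\zeta\|^2\big).\tag{30}$$

So $\mu$ is stable. Its cost is

$$\langle Q,T\rangle=\frac{n^{1/4}}K\sum_d\psi(d)^2=n^{5/4}+(K-1)n^{3/4}.$$

For $K=5$, (30) makes every atom a strict local maximizer of $Q$ on $\mathbb K$, with value $1$. Every nearby feasible point of (3) then has objective at least

$$\sum_j\|X_j\|\|Y_j\|\|Z_j\|\ge\sum_jQ(X_j,Y_j,Z_j)=\langle Q,T\rangle.\qquad∎$$

The case $K=2$ shows that Theorem 1 fails at $\rho=2$, for a tensor that satisfies all three assumptions of [1]. Theorem 2 fails there as well. The multiplier $Q$ shows that the optimal price is $A$. Every move of the second kind is priced strictly above its $Q$-value, so none is used, and $A^+=A$.

## VI. Conclusions

In large dimension, for comparable weights and incoherent factors obeying the Gram isometry condition, the nonlinear program of [1] has no spurious stable points when the squared factor norms are at most a constant below $2$. Splitting descent then converges from every feasible start. Both statements fail at $2$, and at $5$ there are spurious local minimizers that survive all splitting.

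These results do not exclude local minimizers at a fixed $\tilde r$ that splitting would destroy, and they do not establish convergence of the ADMM implementation in [1]. It remains open whether local minimizers that survive splitting appear immediately above $2$, and how far the constant $5/3$ for random factors can be raised.
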